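# Compressive Independent Component Analysis without Prewhitening: The Cost of Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical methods for independent component analysis (ICA) are equivariant: their relative error does not depend on the mixing matrix. We ask how much of this property survives when the raw data is compressed into a sketch whose features are fixed in advance. Suppose there are $n$ sources, the mixing matrix has condition number at most $K$, and the sketch holds the covariance and $m$ quartic moments. We show that the optimal number of samples for a small error $\theta$ has order $n^4K^e/(m\theta^2)$. The exponent $e$ equals $4$ from $m\sim n^2/2$, drops to $2$ at $m\sim n^3/6$, and drops to $0$ only at $m\sim n^4/24$, the size of the whole cumulant tensor. The Gaussian sketch of Sheehan and Davies, applied to unwhitened data, pays at least $K^8$. The lower bounds hold for every decoder, and structured sketches attain them in polynomial time. Finally, we prove that arbitrary measurable features cannot improve the powers $K^4$ and $K^2$ in the asymptotic variance, up to logarithmic factors.

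## 1 Introduction

Compressive learning (CL) replaces a dataset by a sketch, the average of a feature function over the samples [2, 3]. The features are chosen before any data is seen. A sketch can therefore be accumulated in one pass, and sketches from different devices can be merged.

Sheehan and Davies [1] applied this idea to ICA, where one observes $x=Ms$ and seeks the matrix $M$ that mixes the independent sources $s$. They gave a restricted isometry property (RIP) for $\mathcal O(n^2)$ random projections of the fourth order cumulant tensor of *whitened* data. Whitening requires an earlier look at the data, so they also proposed to sketch the raw data, keep its covariance, and whiten at the decoder. They present the two schemes as equivalent, and their guarantees concern the first.

Without compression the order of these operations is immaterial, and the relative error of standard methods is the same for all invertible $M$ [5, 7]. This matters whenever some sources are much weaker than others. In this paper we ask: *how large must a sketch of unwhitened data be to retain this property, and what is the least price paid by a smaller one?*

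### 1.1 Contributions and Outline

- We determine the sample complexity of unwhitened cumulant sketches up to constants, jointly in the dimension, sketch size and condition number (Theorem 4.1). Performance independent of $M$ requires a fraction $1-o(1)$ of the cumulant tensor.
- We show that the Gaussian sketch loses a further factor of at least $K^4$ (Theorem 4.2).
- We extend the powers of $K$ in the lower bound to arbitrary measurable features (Theorem 4.3).
- We give optimal sketches and a decoder that needs no initialisation (Section 5).

Section 2 fixes the model, Section 3 explains the exponents informally, and Section 4 contains the lower bounds. The paper is theoretical and reports no experiments.

### 1.2 Related Works

#### 1.2.1 Compressive ICA

The closest works are [1] and its precursor [4]. They motivate the sketch size by the dimension of the model set, and [1] studies the loss of statistical efficiency numerically. We know of no earlier lower bound relating sketch size to the conditioning of $M$.

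#### 1.2.2 Cumulant Matrices

JADE [6] jointly diagonalises slices of the whitened cumulant tensor. Its asymptotic variance is computed in [7]. Diagonalising a random slice is also well known, with sample bounds polynomial in the conditioning [8, 9]. Our decoder combines this step with the first order formula for joint diagonalisers [10]. Our contribution on this side is the choice of slices for each sketch size and the proof of optimality.

#### 1.2.3 Lower Bounds under Resource Constraints

Memory-sample trade-offs are known for non-Gaussian component analysis [12, 13]. They concern the dependence on dimension. For linear regression, Sharan, Sidford and Valiant [14] conjectured that subquadratic memory forces a polynomial dependence on the condition number. Our results are of that kind, for a different problem and for the more restrictive class of sketches.

The proof of Theorem 4.3 borrows the principle that matching moments hides a random direction [15, 16]. It also uses a scatter normalisation [18] to remove outliers, in the spirit of [19].

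## 2 Background

### 2.1 Independent Component Analysis

We observe $N$ independent copies of $x=Ms$, where $M\in\mathbb R^{n\times n}$ is invertible and $\operatorname{cond}(M)=\|M\|\|M^{-1}\|$. The sources $s_1,\dots,s_n$ are independent. They have a common even density $p$, unit variance, a finite eighth moment, and kurtosis $\kappa=\mathbb Es_1^4-3\ne0$.

The constants $c,C,n_0$, and those implicit in $\asymp$, depend only on $p$ and on a fixed parameter $\eta\in(0,1)$. We write $\Pi_V$ for the orthogonal projection onto $V$, and $R_t$ for the rotation of the first two coordinates by the angle $t$.

**Definition 2.1 (Accuracy).** Let $i\neq j$. An estimate $\hat M$ is *$\theta$-accurate for $(M,i,j)$* if, after some permutation and sign change of its columns, the relative error $E=M^{-1}\hat M-I$ satisfies $\|E\|\le1/4$ and $|E_{ij}|\le\theta$.

To first order, $E_{ij}^2$ is the usual interference-to-signal ratio between sources $i$ and $j$.

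### 2.2 Compressive Learning

The sketch associated with a feature function $\Phi$ is $\frac1N\sum_t\Phi(x_t)$. Let $\mathfrak C$ be the space of symmetric fourth order tensors, which has dimension $\binom{n+3}4$.

**Definition 2.2 (Cumulant sketch).** A *cumulant sketch of size $m$* is given by a subspace $V\subseteq\mathfrak C$ with $\dim V\le m$. It consists of
$$\hat\Sigma=\frac1N\sum_tx_tx_t^T\qquad\text{and}\qquad\Pi_V\Big(\frac1N\sum_tx_t^{\otimes4}\Big).$$

Given $\hat\Sigma$, projected moments and projected cumulants determine each other. This is the unwhitened sketch of [1] with an arbitrary measurement matrix.

**Definition 2.3 (Sample complexity).** Let $V$ be random, independent of the data and known to the decoder. Let $N(V,K,\theta)$ be the least $N$ for which some decoder, possibly randomised, has the following property. For every $M$ with $\operatorname{cond}(M)\le K$ and every $i\ne j$, it is $\theta$-accurate with probability at least $3/4$. Let $N^*(m,K,\theta)$ be the minimum over all distributions of $V$ with $\dim V\le m$.

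## 3 Compressive Learning Principles for Unwhitened Data

This section is heuristic. Suppose two sources are weaker than the rest by a factor $K$. The data then lies within distance about $1/K$ of an unknown subspace of codimension two. Rotating the weak sources into each other leaves the covariance unchanged, and moves the mean of a quartic feature by about $K^{-4}$.

If the feature vanishes to order $j$ on that subspace, its standard deviation is about $K^{-j}$. Detecting the rotation with it therefore takes about $K^{8-2j}$ samples.

The decoder can combine features after it has seen $\hat\Sigma$, so what matters is the highest order of vanishing available in $V$. A random subspace offers only $j=0$. In contrast, the multiples of one fixed form of degree $4-j$ offer order $j$ on every subspace, and they span about $n^j/j!$ dimensions. Lemma 4.1 shows that no substantially smaller space does this, even approximately. For exact vanishing, such dimension counts are familiar from the theory of generic initial ideals [17].

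## 4 Unwhitened Compressive ICA Theory

**Theorem 4.1 (Cost of conditioning).** For every $n\ge n_0$ there is $\theta_0=\theta_0(n,p)>0$ such that, for all $\theta\le\theta_0$ and all $K\ge1$,
$$
N^*(m,K,\theta)\asymp\frac{n^4}{m\theta^2}\times
\begin{cases}
K^4,&\binom{n+1}2\le m\le(1-\eta)\,n^3/6,\\[2pt]
K^2,&\binom{n+2}3\le m\le(1-\eta)\,n^4/24,\\[2pt]
1,&m=\binom{n+3}4.
\end{cases}
$$
The lower bounds allow the sketch and decoder to depend on $p$ and $K$. The upper bounds use neither.

The lower bounds are proved in Section 4.1 and the upper bounds in Section 5.2.

A *Gaussian sketch* is spanned by $m$ independent tensors whose coordinates, in the orthonormal monomial basis of $\mathfrak C$, are independent centred Gaussians with variances in $[1/24,1]$. This covers both usual ways of vectorising a symmetric tensor.

**Theorem 4.2 (Gaussian sketches).** Let $n,\theta,K$ be as in Theorem 4.1. A Gaussian sketch $V$ of size $m\le(1-\eta)n^4/24$ satisfies
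$$N(V,K,\theta)\ge c\,\frac{n^4K^8}{m\theta^2}.$$

The proofs use two lemmas. Given an orthogonal matrix $U$, express $\mathcal F\in\mathfrak C$ in the basis of its columns. Let $\mathcal F^{(j)}$ retain the entries that have exactly $j$ indices in $\{1,2\}$.

**Lemma 4.1 (Order of vanishing).** Let $k\in\{3,4\}$, $n\ge n_0$ and $\dim V\le(1-\eta)n^k/k!$. If $U$ is Haar distributed, then with probability at least $0.95$,
$$\sum_{j<k}\|\mathcal F^{(j)}\|_F^2\ge\frac\eta2\|\mathcal F\|_F^2\qquad\text{for all }\mathcal F\in V.$$

**Lemma 4.2 (Gaussian comparison).** There is $\theta_0(n,p)>0$ with the following property. For all $\theta\le\theta_0$ and all $N,M,V$, the total variation distance between the laws of the sketch under $M$ and $MR_{3\theta}$ is at most $0.05+\sqrt{ND}$, where
$$D=\sup_\phi\frac{\big(\mathbb E\phi(MR_{3\theta}s)-\mathbb E\phi(Ms)\big)^2}{\operatorname{Var}\phi(Ms)}.$$
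The supremum is over nonzero $\phi(x)=\langle\mathcal F,x^{\otimes4}\rangle+x^TBx$ with $\mathcal F\in V$ and $B$ symmetric.

*Proof.* Both lemmas are proved in Appendix A. ∎

### 4.1 Proof of the Lower Bounds in Theorems 4.1 and 4.2

For orthogonal $U$, let
$$M_0=U\operatorname{diag}(K^{-1},K^{-1},1,\dots,1),\qquad M_1=M_0R_{3\theta}.$$
Both matrices have condition number $K$.

*Reduction to testing.* For small $\theta$, no estimate is $\theta$-accurate for both $(M_0,1,2)$ and $(M_1,1,2)$. Indeed, the two errors would satisfy $I+E'=R_{-3\theta}(I+E)S$ for a signed permutation $S$. Then $\|S-I\|\le3\theta+1/2<1$, so $S=I$. It follows that $|E'_{12}|\ge\frac34\sin3\theta-\theta>\theta$, a contradiction.

Suppose that $D\le D_0$ at $M_0$ with probability at least $0.9$ over $(U,V)$. If $N\le1/(400D_0)$, Lemma 4.2 bounds the expected total variation distance by $0.2$. The two success probabilities of any decoder then sum to at most $1.2$ on average, which is less than $3/2$. Hence
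$$N(V,K,\theta)\ge1/(400D_0).\tag{1}$$

*The variance.* Expand $\phi(M_0s)$ in products of the monic orthogonal polynomials of $p$. These products are orthogonal. Those of total degree four have variance at least $c$, and their coefficients are those of the quartic monomials of $\phi(M_0s)$. Therefore
$$\operatorname{Var}\phi(M_0s)\ge c\sum_{j=0}^4K^{-2j}\|\mathcal F^{(j)}\|_F^2.\tag{2}$$

*The mean.* The covariances under $M_0$ and $M_1$ agree, so
$$\mathbb E\phi(M_1s)-\mathbb E\phi(M_0s)=K^{-4}\langle\mathcal F,U^{\otimes4}\mathcal T\rangle,\qquad
\mathcal T=\kappa\sum_{i=1}^2\big((R_{3\theta}e_i)^{\otimes4}-e_i^{\otimes4}\big).\tag{3}$$
The tensor $\mathcal T$ is traceless and $\|\mathcal T\|_F\le C\theta$.

*Theorem 4.1.* Let $k=3,4,5$ in the three respective cases, and let $U$ be Haar distributed. The traceless tensors in $\mathfrak C$ form an irreducible representation of the orthogonal group, of dimension $\binom{n+3}4-\binom{n+1}2$. Schur's lemma gives
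$$\mathbb E_U\|\Pi_VU^{\otimes4}\mathcal T\|_F^2\le Cm\theta^2/n^4.$$
With probability at least $0.95$, the right side of (2) is at least $cK^{2-2k}\|\mathcal F\|_F^2$ on $V$. This is Lemma 4.1 for $k=3,4$, and is immediate for $k=5$. By (3) and Markov's inequality we may take $D_0=Cm\theta^2K^{2k-10}/n^4$ in (1).

*Theorem 4.2.* Take $U=I$ and write $\mathcal F=\sum_av_a\mathcal F_a$, where the $\mathcal F_a$ are the Gaussian tensors. The part $\mathcal F^{(0)}$ has $q=\binom{n+1}4$ coordinates. A standard Gaussian $q\times m$ matrix has least singular value at least $\sqrt q-\sqrt m-t$ with probability at least $1-e^{-t^2/2}$ [21].

Thus, with probability at least $0.95$, we have $\|\mathcal F^{(0)}\|_F\ge cn^2\|v\|$ for all $v$. With probability at least $0.95$, also $\sum_a\langle\mathcal F_a,\mathcal T\rangle^2\le Cm\theta^2$. By (2) and (3) we may take $D_0=Cm\theta^2K^{-8}/n^4$. ∎

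### 4.2 Arbitrary Feature Functions

One might hope to do better with polynomials of high degree, Fourier features at many scales, or discontinuous features tuned to $K$. A single real average of an unrestricted feature can encode a whole discretised dataset, so here we measure performance by asymptotic variance.

In this subsection, assume also that $p$ is absolutely continuous, that $\psi=-p'/p$ satisfies $\mathbb E\psi(s_1)^4<\infty$, and that $\mathbb Ee^{c|s_1|}<\infty$. Laplace and logistic sources qualify. The score for rotating the first two sources is, up to sign, $\ell=s_2\psi(s_1)-s_1\psi(s_2)$. Define
$$J_\Phi(M)=\sup_\phi\frac{\big(\mathbb E[\ell\,\phi(Ms)]\big)^2}{\mathbb E\phi(Ms)^2},$$
where $\phi$ ranges over affine combinations of the features with $0<\mathbb E\phi(Ms)^2<\infty$.

This is the information bound of the generalised method of moments [11]. Suppose the features have locally bounded second moments, and a differentiable decoder is exact on population sketches near $M$. The influence function of $E_{12}$ is then such a $\phi$, and differentiating exactness along $MR_t$ gives $\mathbb E[\ell\phi]=\pm1$. So $\sqrt NE_{12}$ has asymptotic variance at least $1/J_\Phi(M)$.

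**Theorem 4.3 (Arbitrary features).** Let $k\in\{3,4\}$, $n\ge n_0$, $K\ge1$, $L=\log(nK)$ and $1\le m\le n^k/L^{16}$. There is a distribution on matrices with $\operatorname{cond}(M)\le K$ such that, for every measurable $\Phi:\mathbb R^n\to\mathbb R^m$, with probability at least $0.9$,
$$J_\Phi(M)\le CL^{10}K^{2k-10}.$$

*Proof.* See Appendix B. ∎

Up to logarithms, fewer than $n^3$ features of any kind cost $K^4$, and fewer than $n^4$ cost $K^2$.

### 4.3 Discussion

The cost comes from fixing the features in advance. If a matrix $P$ with $\operatorname{cond}(P^{-1}M)\le2$ is available beforehand, one can sketch $P^{-1}x$ and apply Theorem 4.1 with $K=2$. There is therefore no conflict with the RIP of [1]. The theorems show that whitening at the decoder cannot replace whitening at the encoder.

Theorem 4.1 leaves out a window of relative width about $\eta$ below each step. Its threshold $\theta_0$ is independent of $K$ and $m$, but is not explicit in the lower bound. Theorem 4.3 gives the powers of $K$ without the factor $n^4/m$, and its hypothesis restricts $\log K$ to a small power of $n$.

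## 5 Unwhitened Compressive ICA Algorithms

### 5.1 Slice Sketches

Let $W$ be a space of symmetric matrices. The *slice sketch* stores $\hat\Sigma$ and
$$Y(B)=\frac1N\sum_t(x_t^TBx_t)\,x_tx_t^T,\qquad B\in W.$$
It is the cumulant sketch spanned by the products of the forms $x^TBx$ with all quadratic forms.

Put $\hat P=\hat\Sigma^{1/2}$ and $\hat W=\hat PW\hat P$. Let $\hat{\mathcal Z}$ be the empirical cumulant tensor of $\hat P^{-1}x$. For $B'=\hat PB\hat P\in\hat W$,
$$\hat{\mathcal Z}(\cdot,\cdot,B')=\hat P^{-1}Y(B)\hat P^{-1}-\operatorname{tr}(B')I-2B'.$$
Every quantity in the following algorithm is therefore computable from the sketch.

**Algorithm 1 (Slice decoder).**

1. Draw a standard Gaussian element $B_0$ of $\hat W$.
2. Compute orthonormal eigenvectors $Q=(q_1,\dots,q_n)$ of $\hat{\mathcal Z}(\cdot,\cdot,B_0)$.
3. Form $D_{ij}=\Pi_{\hat W}\hat{\mathcal Z}(q_i,q_j,\cdot,\cdot)$. Set $\Theta_{ii}=0$ and, for $i\ne j$,
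$$\Theta_{ij}=\frac{\langle D_{jj}-D_{ii},D_{ij}\rangle}{\|D_{jj}-D_{ii}\|_F^2}.$$
4. Return $\hat M=\hat PQ(I+\Theta)$.

Its accuracy is governed by the quantities
$$B^{ij}=\kappa\,\Pi_{M^TWM}(e_ie_i^T-e_je_j^T),\qquad\beta_{ij}=\|B^{ij}\|_F,\qquad\beta=\min_{i\ne j}\beta_{ij}.$$

**Lemma 5.1 (Finite sample effects).** If $N\ge n^C/\beta^2$, then for each $i\ne j$, with probability at least $0.9$, the suitably aligned output satisfies
$$\|E\|\le\frac14,\qquad|E_{ij}|\le\frac C{\beta_{ij}\sqrt N}+\frac{n^C}{\beta^2N}.$$

*Proof.* See Appendix C. ∎

### 5.2 Proof of the Upper Bounds in Theorem 4.1

We use a standard small ball estimate. If $v\in\mathbb R^d$ is a unit vector and $H$ is a uniformly random subspace of dimension $r\geq 1$, then
$$\mathbb P\big(\|\Pi_Hv\|^2\le tr/d\big)\le C\sqrt t.\tag{4}$$

*First range.* Let $W$ be uniformly random of dimension $r=\lfloor m/\binom{n+1}2\rfloor$. The sketch has size at most $m$. With $A=M(e_ie_i^T-e_je_j^T)M^T$,
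$$\beta_{ij}=|\kappa|\sup_{B\in W}\frac{\langle B,A\rangle}{\|M^TBM\|_F}\ge|\kappa|\frac{\|\Pi_WA\|_F}{\|M\|^2}\ge\frac{|\kappa|}{K^2}\frac{\|\Pi_WA\|_F}{\|A\|_F}.$$

*Second range.* Let $H\subseteq\mathbb R^n$ be uniformly random of dimension $r=\lfloor m/\binom{n+2}3\rfloor$, and let
$$W=\operatorname{span}\{hv^T+vh^T:h\in H,\ v\in\mathbb R^n\}.$$
The features are spanned by products of the forms $h^Tx$ with cubics, so the size is at most $m$. For a unit vector $h\in H$, the space $M^TWM$ contains $M^The_i^T+e_ih^TM$, whose norm is at most $2\|M\|$. Hence
$$\beta_{ij}\ge|\kappa|\frac{\|\Pi_HMe_i\|}{\|M\|}\ge\frac{|\kappa|}K\frac{\|\Pi_HMe_i\|}{\|Me_i\|}.$$

*Third range.* Let $W$ contain all symmetric matrices, so that $\beta_{ij}=\sqrt2|\kappa|$.

Let $e=4,2,0$ respectively. By (4) and a union bound, with probability at least $0.9$ the given pair has $\beta_{ij}^2\ge cmn^{-4}K^{-e}$, and $\beta^2\ge cmn^{-8}K^{-e}$. Take $N=\lceil C'n^4K^e/(m\theta^2)\rceil$ with $C'$ large. For $\theta\le n^{-C''}$, Lemma 5.1 applies and each of its two error terms is at most $\theta/2$. The success probability is at least $0.8$. ∎

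### 5.3 Practicalities

Algorithm 1 runs in time polynomial in $n$. In the first range, sketching costs $\mathcal O(m)$ operations per sample and decoding costs $\mathcal O(mn)$, and no array of size $n^4$ is formed. The guarantee holds for each fixed $M$ over the draw of $W$. Unlike a RIP, it is not claimed simultaneously for all $M$.

## 6 Conclusion

Sketching unwhitened data destroys the equivariance of ICA. For cumulant sketches, the least possible loss is $K^4$ until the size reaches about $n^3/6$, and then $K^2$ until essentially the whole tensor is stored. Slice sketches attain these rates, Gaussian sketches do not, and other feature functions cannot improve the exponents. It remains open which exponents are possible when one fixed sketch must serve every mixing matrix of condition number at most $K$. Our lower bounds apply to that problem, but they may not be tight.

## References

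[1] M. P. Sheehan and M. E. Davies. Compressive independent component analysis: theory and algorithms. arXiv, 2021; published in *Information and Inference*.

[2] R. Gribonval, G. Blanchard, N. Keriven and Y. Traonmilin. Compressive statistical learning with random feature moments. arXiv:1706.07180.

[3] N. Keriven, A. Bourrier, R. Gribonval and P. Pérez. Sketching for large-scale learning of mixture models. arXiv:1606.02838.

[4] M. P. Sheehan, A. Gonon and M. E. Davies. Compressive learning for semi-parametric models. arXiv:1910.10024.

[5] J.-F. Cardoso and B. Laheld. Equivariant adaptive source separation. *IEEE Trans. Signal Process.*, 1996.

[6] J.-F. Cardoso and A. Souloumiac. Blind beamforming for non-Gaussian signals. *IEE Proc. F*, 1993.

[7] J. Miettinen, S. Taskinen, K. Nordhausen and H. Oja. Fourth moments and independent component analysis. *Statist. Sci.*, 2015.

[8] D. Hsu and S. Kakade. Learning mixtures of spherical Gaussians: moment methods and spectral decompositions. *ITCS*, 2013.

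[9] N. Goyal, S. Vempala and Y. Xiao. Fourier PCA and robust tensor decomposition. *STOC*, 2014.

[10] J.-F. Cardoso. Perturbation of joint diagonalizers. Technical report, Télécom Paris, 1994.

[11] L. P. Hansen. Large sample properties of generalized method of moments estimators. *Econometrica*, 1982.

[12] R. Dudeja and D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526.

[13] A. Pensia, D. Gupta, K. A. Verchand, V. Sharan and A. Vedantam. Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591.

[14] V. Sharan, A. Sidford and G. Valiant. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019.

[15] I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

[16] I. Diakonikolas, D. Kane, L. Ren and Y. Sun. SQ lower bounds for non-Gaussian component analysis with weaker assumptions. arXiv:2403.04744.

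[17] M. Green. Generic initial ideals. In *Six Lectures on Commutative Algebra*, 1998.

[18] J. T. Kent and D. E. Tyler. Redescending M-estimates of multivariate location and scatter. *Ann. Statist.*, 1991.

[19] J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. *J. Comput. System Sci.*, 2004.

[20] V. Bally and L. Caramellino. Asymptotic development for the CLT in total variation distance. *Bernoulli*, 2016.

[21] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces I*, 2001.

[22] A. K. Kuchibhotla and A. Chakrabortty. Moving beyond sub-Gaussianity in high-dimensional statistics. *Information and Inference*, 2022.

## Appendix A: Proof of Lemmas 4.1 and 4.2

### A.1 Proof of Lemma 4.1

Let $m=\dim V$ and let $\mathcal F_1,\dots,\mathcal F_m$ be an orthonormal basis of $V$. Realise the first two columns of $U$ as $U_2=G(G^TG)^{-1/2}$, where $G\in\mathbb R^{n\times2}$ has independent $\mathcal N(0,1/n)$ entries. By symmetry of $\mathcal F$,
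$$\sum_{j\ge k}\|\mathcal F^{(j)}\|_F^2\le\sum_j\binom jk\|\mathcal F^{(j)}\|_F^2=\binom4k\big\|\big((U_2^T)^{\otimes k}\otimes I^{\otimes(4-k)}\big)\mathcal F\big\|_F^2.$$
Put $X=(G^T)^{\otimes k}\otimes I^{\otimes(4-k)}$ and $\Gamma=X\Pi_VX^T$. Since $G^TG\to I$ in probability, it suffices to prove
$$\mathbb E\|\Gamma-\mathbb E\Gamma\|_F^2\le\frac Cn,\qquad\binom4k\|\mathbb E\Gamma\|\le\frac{k!\,m}{n^k}+\frac Cn.\tag{5}$$

The matrix $\Gamma$ is a $2^k\times2^k$ array of blocks. Each block is the order eight tensor $\Pi_V$ contracted with $k$ columns of $G$ on the left and $k$ on the right. We apply Wick's formula to these columns.

*Variance.* The variance of a block is a sum over pairings of the columns in two copies of it, with at least one pair joining the copies. Each nonzero term equals $n^{-2k}\langle\Pi',\Pi''\rangle$. Here $\Pi'$ and $\Pi''$ each arise from $\Pi_V$ by permuting indices and taking at most $k-1$ partial traces.

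A partial trace multiplies the Frobenius norm by at most $\sqrt n$, and $\|\Pi_V\|_F^2=m$. So each of the boundedly many terms is at most $mn^{-k-1}\le1/n$.

*Mean.* There are $k!$ pairings that match left columns to right columns. Each contributes $n^{-k}$ times the Kronecker product of a permutation matrix with a matrix $\rho$. For $k=4$, $\rho$ is the scalar $m$. For $k=3$,
$$g^T\rho g=\sum_a\|\mathcal F_a(g,\cdot,\cdot,\cdot)\|_F^2.$$
Complete a unit vector $g$ to an orthonormal basis, and let $\mathcal F^{[j]}$ retain the entries in which the index of $g$ occurs $j$ times. The symmetric tensors supported on $j\ge2$ form a space of dimension $\binom{n+1}2$. Hence
$$4g^T\rho g=\sum_{a,j}j\|\mathcal F_a^{[j]}\|_F^2\le m+3\binom{n+1}2.$$
These pairings give the main term in (5).

Every other pairing takes a trace on both sides. Let $A_a=\sum_i\mathcal F_a(e_i,e_i,\cdot,\cdot)$. Bessel's inequality gives
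$$g^T\Big(\sum_aA_a^2\Big)g=\sum_{j,a}\langle\mathcal F_a,I\otimes e_j\otimes g\rangle^2\le n^2,\qquad\sum_a(\operatorname{tr}A_a)^2\le n^2.$$
For $k=3$, such a pairing contributes blocks $n^{-3}\sum_aA_a^2$. For $k=4$, it contributes $n^{-4}\sum_a\operatorname{tr}(A_a^2)$ or $n^{-4}\sum_a(\operatorname{tr}A_a)^2$. All have norm at most $1/n$, which proves (5). ∎

### A.2 Proof of Lemma 4.2

Let $v(s)$ list the monomials of degrees two and four. Let $\mu$ and $\Gamma$ be its mean and covariance, and let $\bar v$ be its empirical mean.

No nontrivial combination of these monomials is constant. So $\Gamma$ is nonsingular, and the partial derivatives of $v$ at finitely many points span its target space. For some $q$, the polynomial map $(s^1,\dots,s^q)\mapsto\sum_tv(s^t)$ is therefore a submersion at one point, and hence almost everywhere. The sum of $q$ copies of $v(s)$ thus has a density.

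Prokhorov's theorem (see [20]) states that the central limit theorem holds in total variation for i.i.d. vectors with nonsingular covariance, provided some partial sum has an absolutely continuous component. So for $N\ge N_0(n,p)$, the law of $\bar v$ is within $0.01$ of $\mathcal N(\mu,\Gamma/N)$.

Write $v(R_{3\theta}s)=S_\theta v(s)$, where $S_\theta\to I$ as $\theta\to0$. The law of $S_\theta\bar v$ is within $0.01$ of $\mathcal N(S_\theta\mu,S_\theta\Gamma S_\theta^T/N)$. For small $\theta$, independently of $N$, the latter is within $0.01$ of $\mathcal N(S_\theta\mu,\Gamma/N)$.

The two sketches are $A\bar v$ and $AS_\theta\bar v$ for one linear map $A=A(M,V)$. The images under $A$ of the two Gaussians with covariance $\Gamma/N$ have Mahalanobis distance $\sqrt{ND}$, which bounds their total variation distance. This proves the lemma for $N\ge N_0$.

For $N<N_0$, the distance is at most $N_0$ times that between the laws of $s$ and $R_{3\theta}s$. This tends to zero with $\theta$, because rotations act continuously on $L^1$. ∎

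## Appendix B: Proof of Theorem 4.3

If $K\le L^2$, take $M=I$ and use $J_\Phi\le\mathbb E\ell^2$. Assume from now on that $K>L^2$. The hypothesis on $m$ implies $L\le n^{1/4}$. Set
$$d=n-2,\qquad\epsilon=9/K,\qquad\delta=(nK)^{-20},\qquad b=10\sqrt L,\qquad\tau=C_1\sqrt{L/n},$$
with $C_1$ large. For $n\geq n_0$ we have $\epsilon b\le\sqrt\epsilon\le1/2$. Also $\tau b^2\to0$ as $n\to\infty$.

Write $s=(z,y)\in\mathbb R^2\times\mathbb R^d$. Let $T\in\mathbb R^{2\times d}$ have independent $\mathcal N(0,1/d)$ entries, and put
$$M=\begin{pmatrix}\epsilon I&T\\0&I\end{pmatrix},\qquad x=(w,y)=(Ty+\epsilon z,\,y).$$
Then $\operatorname{cond}(M)\le(1+\|T\|)^2/\epsilon$, which is at most $K$ when $\|T\|\le2$. This event has probability $1-o(1)$, and we condition on it at the end. Below, $\mathbb E$ averages over $s$, $\mathbb E_T$ averages over $T$, and $|\cdot|$ is the Euclidean or Frobenius norm.

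Let $\sigma_y^2=|y|^2/d$ and let $\gamma_y$ be the $\mathcal N(0,\sigma_y^2I_2)$ density, which is the density of $Ty$ for fixed $y$. Our reference measure $\nu$ draws $y$ from the source law and then $w$ from $\gamma_y$. Put
$$\Omega_0=\{(w,y):|w|\le b,\ \tfrac12\le\sigma_y^2\le2\},\qquad e_x(u)=\gamma_y(w-u)/\gamma_y(w).$$
For $x\in\Omega_0$, the function $v\mapsto e_x(v/b)$ is bounded above and below on the unit disc. Its first four derivatives are bounded there too.

For i.i.d. centred $X_i$ with $\mathbb Ee^{c\sqrt{|X_i|}}<\infty$, Theorem 3.1 of [22] gives
$$\mathbb P\Big(\Big|\sum_{i\le d}X_i\Big|>C(\sqrt{dt}+t^2)\Big)\le2e^{-t}.$$
Apply this to $y_i^2-1$, and to $y_iy_i'$ for an independent copy $y'$. We obtain
$$\mathbb P\big(\sigma_y^2\notin[\tfrac12,2]\big)\le\delta,\qquad\mathbb P\big(|\langle y,y'\rangle|>\tau d/2\big)\le(nK)^{-2000}.\tag{6}$$
When $\sigma_y^2\le2$, the density $\gamma_y$ gives mass at most $\delta$ to $\{|w|>b-1\}$. In particular $\nu(\Omega_0^c)\le2\delta$.

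### B.1 Normalising the Features

Let $\mathcal V$ be the span of the features and the constants. Its dimension is at most $\bar m=m+1$.

**Lemma B.1.** There is $\omega:\mathbb R^n\to[0,1]$, zero outside $\Omega_0$, with $\int(1-\omega)\,d\nu\le6\bar m^2\delta$, such that $\omega\mathcal V$ is spanned by the coordinates of a map $\Psi$ satisfying
$$\int\Psi\Psi^Td\nu=I,\qquad|\Psi|^2\le1/\delta.$$

*Proof.* Remove a set of measure at most $\delta$ from $\Omega_0$, so that the features are bounded on the remaining set $\Omega$. Suppose some $\phi\in\mathcal V$ is not identically zero on $\Omega$, but $\nu(\Omega\cap\{\phi\ne0\})\le2\bar m\delta$. Then remove that set too. Each such step lowers $\dim\mathcal V|_\Omega$, so there are at most $\bar m$ steps.

Let $\varphi$ be a vector of basis functions for the final space $\mathcal V|_\Omega$. By compactness there is $c_0>0$ such that $\nu(\Omega\cap\{|v^T\varphi|\ge c_0\})\ge2\bar m\delta$ for all unit vectors $v$. For positive definite $A$, it follows that
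$$\int_\Omega\log(1+\varphi^TA\varphi)\,d\nu-\delta\log\det A\ \ge\ 2\bar m\delta\log(1+c_0^2\|A\|)-\delta\log\det A.$$
The right side tends to infinity when $\|A\|$ or $\|A^{-1}\|$ does. So the left side has a minimiser, at which
$$\int_\Omega\frac{\varphi\varphi^T}{1+\varphi^TA\varphi}\,d\nu=\delta A^{-1}.$$
Take $\omega=1_\Omega(1+\varphi^TA\varphi)^{-1/2}$ and $\Psi=\delta^{-1/2}\omega A^{1/2}\varphi$. On $\Omega$ we have $1-\omega\le1-\omega^2=\delta|\Psi|^2$, and the claims follow. ∎

### B.2 Vanishing Moments

For a vector or matrix valued function $F$ and a family of functions $f_x$ on $\mathbb R^2$, define
$$\mathcal R(F,f)=\int F(x)\,\frac{f_x(w-Ty)}{\gamma_y(Ty)}\,\nu(dx).$$

**Lemma B.2.** Let $r\le8$. Suppose that:

- $F$ vanishes outside $\Omega_0$ and $|F|\le1/\delta$;
- the $f_x$ are supported in $\{|u|\le2b\}$ and dominated by one function of integral at most $1/\delta$;
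- each $f_x$ annihilates the polynomials of degree less than $r$, and $\int|u|^r|f_x(u)|\,du\le a$.

Then
$$\mathbb E_T|\mathcal R(F,f)|^2\le C\tau^ra^2\iint|\langle F(x),F(x')\rangle|\,\nu(dx)\nu(dx')+\delta.$$

*Proof.* Expand the square as an integral over $(x,x')$. On the support of the integrand $|Ty|\le3b$. So for fixed $y$, the integral over $w$ has norm at most $\delta^{-2}e^{9b^2}=(nK)^{940}$. By (6), the pairs with $|\langle y,y'\rangle|>\tau d/2$ contribute at most $\delta$.

For every other pair, $\rho=\langle y,y'\rangle/(|y||y'|)$ satisfies $|\rho|\le\tau$. Averaging over $T$ multiplies $\langle F(x),F(x')\rangle$ by
$$\iint f_x(u)f_{x'}(u')\,\mathcal M_\rho\Big(\frac{w-u}{\sigma_y},\frac{w'-u'}{\sigma_{y'}}\Big)\,du\,du',\tag{7}$$
where $\mathcal M_\rho$ is Mehler's kernel,
$$\mathcal M_\rho(\xi,\xi')=\frac1{1-\rho^2}\exp\Big(\frac{2\rho\,\xi\cdot\xi'-\rho^2(\xi\cdot\xi+\xi'\cdot\xi')}{2(1-\rho^2)}\Big).$$
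This entire function is bounded by a constant on the complex polydisc of radius $2\tau^{-1/2}$. The arguments in (7) have norm at most $5b\le\tau^{-1/2}$. By Cauchy's estimates, derivatives of order $r$ in each of $u$ and $u'$ are at most $C\tau^r$ there. Taylor's theorem in $u$, and then in $u'$, bounds (7) by $C\tau^ra^2$ in absolute value. ∎

### B.3 The Noise

Let $g$ be the density of $\epsilon z$. Choose an even polynomial $q$ of degree at most $2k-2$ so that
$$f(u)=1_{|u|\le2b}-q(u/\epsilon)\,1_{|u|\le2\epsilon}\,g(u)$$
annihilates all even polynomials of degree at most $2k-2$. This is possible because their Gram matrix under the law of $z$, restricted to $|z|\le2$, is nonsingular. The same linear system gives
$$\sup_{|z|\le2}|q|\le\Lambda:=Cb^{2k}\epsilon^{2-2k}.$$

As $f$ is even, it annihilates every polynomial of degree less than $2k$. Apply Lemma B.2 with $F=\Psi\Psi^T$, $r=2k$ and $a=Cb^{2k+2}$. Since $\iint\langle\Psi(x),\Psi(x')\rangle^2\le\bar m$,
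$$\mathbb E_T|\mathcal R(\Psi\Psi^T,f)|^2\le CmL^{3k+2}/n^k+\delta=o(1).$$

The first term of $f$ contributes a matrix that dominates $\pi\int\Psi\Psi^T1_{|Ty|\le b}\,d\nu$, because $1/\gamma_y\ge\pi$ on $\Omega_0$. Moreover, $\mathbb E_T\int|\Psi|^21_{|Ty|>b}\,d\nu\le\bar m\delta$. So this contribution dominates $2I$ with probability $1-o(1)$. The subtracted term contributes
$$\mathbb E\big[\Psi\Psi^T(x)\,q(z)1_{|z|\le2}/e_x(\epsilon z)\big]\preceq C\Lambda\,\mathbb E\Psi\Psi^T(x).$$
Consequently, with probability $1-o(1)$ over $T$,
$$\mathbb E\Psi\Psi^T(x)\succeq c\Lambda^{-1}I.\tag{8}$$

### B.4 The Signal

Let $\ell_0=\ell\,1_{|z|\le1/(\epsilon b)}$. It is odd in each of $z_1,z_2$ and changes sign when they are swapped. Hence $\mathbb E[\ell_0z^\alpha]=0$ for $|\alpha|\le3$. With $h_x(u)=\ell_0(u/\epsilon)g(u)e_x(u)$, we have
$$\mathbb E[\ell_0\Psi(x)]=\mathcal R(\Psi,h).$$

Taylor's theorem for $v^\alpha e_x(v/b)$ gives $|\int(bu)^\alpha h_x(u)\,du|\le C(\epsilon b)^4$ for $|\alpha|\le3$. Let $\lambda_x$ be the cubic polynomial, restricted to $|u|\le1/b$, that has the same moments as $h_x$ up to order three. Then $|\lambda_x|\le Cb^6\epsilon^4$.

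Apply Lemma B.2 to $h-\lambda$ with $r=4$ and $a=C\epsilon^4$. Since $\iint|\langle\Psi(x),\Psi(x')\rangle|\le\sqrt{\bar m}\le\tau^{-4}$,
$$\mathbb E_T|\mathcal R(\Psi,h-\lambda)|^2\le C\epsilon^8.$$
For the remaining part, Bessel's inequality in $L^2(\nu)$ gives
$$\mathbb E_T|\mathcal R(\Psi,\lambda)|^2\le\mathbb E_y\iint1_{\Omega_0}(x)\frac{\lambda_x(u)^2}{e_x(u)}\,du\,dw\le Cb^{12}\epsilon^8.$$
Therefore
$$\mathbb E_T\big|\mathbb E[\ell_0\Psi(x)]\big|^2\le Cb^{12}\epsilon^8.\tag{9}$$

### B.5 Conclusion of the Proof

We first bound the truncation error. We have $\mathbb E(\ell-\ell_0)^2\le(\epsilon b)^{16}\mathbb E[\ell^2|z|^{16}]\le C\epsilon^8$. Now fix $z$ with $|\epsilon z|\le1/b$. Averaged over $T$ and $y$, the point $x$ has density $e_x(\epsilon z)$ with respect to $\nu$. This density is bounded on $\Omega_0$, and $x$ leaves $\Omega_0$ with probability at most $2\delta$. Lemma B.1 then gives
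$$\mathbb E_T\,\mathbb E\big(\ell-\omega(x)\ell_0\big)^2\le C\epsilon^8.\tag{10}$$

Let $\phi\in\mathcal V$ satisfy $\mathbb E\phi(x)^2=1$, and write $\omega\phi=v^T\Psi$. Since $\omega\le1$, (8) gives $|v|^2\le C\Lambda$. Also
$$|\mathbb E[\ell\phi]|\le|v|\,\big|\mathbb E[\ell_0\Psi]\big|+\big(\mathbb E(\ell-\omega\ell_0)^2\big)^{1/2}.$$
Apply Markov's inequality to (9) and (10), and condition on $\|T\|\le2$. With probability at least $0.9$,
$$J_\Phi(M)\le C\Lambda b^{12}\epsilon^8\le CL^{k+6}K^{2k-10}.\qquad∎$$

## Appendix C: Proof of Lemma 5.1

Write $O_*(\cdot)$ for bounds up to a factor $n^C$. Put $\zeta=N^{-1/2}$ and $\xi=\zeta/\beta$. By hypothesis, $\xi$ is at most a sufficiently high power of $1/n$. Since $\beta\le\sqrt2|\kappa|$, we also have $\zeta\le C\xi$. With probability at least $0.98$, all empirical second and fourth moments of $s$ are within $O_*(\zeta)$ of their means.

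*Change of coordinates.* Let $I+\Delta=\frac1N\sum_ts^t(s^t)^T$, where $s^t=M^{-1}x_t$, and let $M'=M(I+\Delta)^{1/2}$. The matrix $\hat P^{-1}M'$ is orthogonal, and Algorithm 1 commutes with orthogonal changes of the whitened coordinates. We may therefore assume that $\hat{\mathcal Z}$ is the empirical cumulant tensor of $(I+\Delta)^{-1/2}s$, and that
$$\hat W=M'^TWM',\qquad I+E=(I+\Delta)^{1/2}Q(I+\Theta).$$

Write $\hat{\mathcal Z}=\kappa\sum_re_r^{\otimes4}+\mathcal E$, so that $\|\mathcal E\|_F=O_*(\zeta)$. The space $\hat W$ is the image of $M^TWM$ under a map within $O_*(\zeta)$ of the identity, so the two projections differ by $O_*(\zeta)$. Thus $d_r=\kappa\Pi_{\hat W}(e_re_r^T)$ satisfies $d_i-d_j=B^{ij}+O_*(\zeta)$.

*Eigenvectors.* The matrix in step 2 equals $\operatorname{diag}(\langle d_r,B_0\rangle)+\mathcal E(\cdot,\cdot,B_0)$. With probability at least $0.98$ over $B_0$, we have $\|B_0\|_F=O_*(1)$ and $|\langle d_i-d_j,B_0\rangle|\ge cn^{-2}\beta_{ij}$ for all pairs. Weyl's inequality and the $r$th row of the eigenvector equation give, after reordering and changing signs,
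$$Q_{ri}=O_*(\zeta/\beta_{ri})\quad(r\ne i),\qquad Q_{ii}=1+O_*(\xi^2).$$
In particular, $Q_{ri}(d_r-d_i)=O_*(\zeta)$ for all $r$ and $i$.

*Correction.* We have
$$D_{ij}=\sum_rQ_{ri}Q_{rj}d_r+\Pi_{\hat W}\mathcal E(q_i,q_j,\cdot,\cdot).$$
Subtract $d_j$ inside the sum and use the orthogonality of $Q$. This gives $D_{jj}=d_j+O_*(\zeta)$ and, for $i\ne j$,
$$D_{ij}=Q_{ij}B^{ij}+\Pi_{M^TWM}\mathcal E(e_i,e_j,\cdot,\cdot)+O_*(\zeta\xi)=O_*(\zeta).$$
Hence $\Theta_{ij}=-Q_{ij}-\mathcal E(e_i,e_j,B^{ij})/\beta_{ij}^2+O_*(\xi^2)$. It follows that $\|E\|=O_*(\xi)\le1/4$ and
$$E_{ij}=\tfrac12\Delta_{ij}-\mathcal E(e_i,e_j,B^{ij})/\beta_{ij}^2+O_*(\xi^2).\tag{11}$$

*Leading term.* Let $\bar{\mathcal H}$ be the empirical mean of the tensor whose entry with index multiplicities $\alpha$ is $\prod_r\mathrm{He}_{\alpha_r}(s_r)$, where $\mathrm{He}$ denotes the monic Hermite polynomials. It differs from the empirical cumulant tensor of $s$ by terms quadratic in $\Delta$. For symmetric $B$ and $i\ne j$, multilinearity gives
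$$\mathcal E(e_i,e_j,B)=\bar{\mathcal H}(e_i,e_j,B)-\tfrac\kappa2(B_{ii}+B_{jj})\Delta_{ij}+O_*(\zeta^2\|B\|_F).$$

The Hermite products with indices $(i,j,k,l)$ are centred and have bounded variance. Two of them are uncorrelated unless their multiplicities agree outside $\{i,j\}$, because $1$, $s_r$ and $s_r^2-1$ are orthogonal under $p$. Each is therefore correlated with boundedly many others, and
$$\operatorname{Var}\bar{\mathcal H}(e_i,e_j,B)\le C\|B\|_F^2/N.$$
Finally, $\operatorname{Var}\Delta_{ij}=1/N$. Taking $B=B^{ij}$ and applying Chebyshev's inequality in (11) proves the lemma. ∎
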